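\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rl}{\underline{r}}

\title{Accelerated global convergence of the Heavy-ball method\\
for constrained and composite convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghadimi, Feyzmahdavian and Johansson proved an $\cO(1/k)$ bound for the Ces\`aro
average of the Heavy-ball iterates on unconstrained smooth convex problems, for
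step-sizes $\alpha<2(1-\beta)/L$. We show that an arbitrarily small random
perturbation of the parameters enlarges this range to
$\alpha\le c\sqrt{1-\beta}/L$, where $c$ depends only on the law of the
perturbation. The bound holds in expectation, covers the last iterate, and allows any
convex constraint or nonsmooth convex regularizer. The square root is sharp for these
perturbations. With time-varying nominal parameters, the proximal Heavy-ball iterates
converge almost surely and the objective error is $o(k^{-3/2})$. For strongly convex
objectives, $\cO((L/\mu)^{2/3}\log(1/\epsilon))$ iterations suffice.
\end{abstract}

\section{Introduction}

Polyak's Heavy-ball method~\cite{Pol} adds a multiple of the previous displacement to
a gradient step. It has the optimal convergence factor on strongly convex quadratics.
Unlike Nesterov's method~\cite{Nes} and its proximal version~\cite{BT}, it can fail on
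other smooth convex functions with the same tuning~\cite{LRP}.

The first global rate for smooth convex objectives is due to Ghadimi, Feyzmahdavian and
Johansson~\cite[Theorem~1]{GFJ}. For momentum $\beta\in[0,1)$ and step-size
$\alpha<2(1-\beta)/L$, they showed that the Ces\`aro average converges at the rate
$\cO(1/k)$. They left constrained problems and sharper linear rates for future work.
Sun et al.~\cite{Sun} later treated the last iterate for coercive objectives, and
Sebbouh et al.~\cite{SGD} obtained $o(1/k)$ with time-varying parameters. Little room
remains for constant parameters. The cycles of Goujaud et al.~\cite{GTD} force
$\alpha=\cO((1-\beta)/L)$ as $\beta\to1$, the region of linear convergence has been
characterized~\cite{PT}, and the best convergence factor is
$1-(8+o(1))\mu/L$~\cite{Her}. Deterministic schedules are also subject to a lower
bound~\cite{MZ}.

The closest work to ours is that of He and Zhang~\cite{HZ}, who discovered that
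randomized schedules give a polynomial gain. For unconstrained smooth convex problems,
they prove a last-iterate rate $\cO(k^{-3/2})$ in expectation and almost surely. Their
momentum coefficients can be arbitrarily large. Their analysis evaluates the objective
at extrapolated points and uses the Lipschitz continuity of its whole gradient, so it
does not cover constraints or nonsmooth terms.

Much less is known for such composite problems. The proximal Heavy-ball method converges
for $\alpha<2(1-\beta)/L$~\cite{iPiano}, and further constant parameters have been
examined by computer-aided Lyapunov analysis~\cite{UBTG}. To our knowledge, the best
published rates for any schedule of this method are those of the silver step-sizes,
which use no momentum. They are $\cO(k^{-\log_2(1+\sqrt2)})\approx\cO(k^{-1.272})$ at
selected horizons, and about $(L/\mu)^{0.786}\log(1/\epsilon)$ iterations under strong
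convexity~\cite{BA}.

This paper extends the bound of~\cite[Theorem~1]{GFJ} to composite problems, to the
last iterate, and to step-sizes of order $\sqrt{1-\beta}/L$. The only change to the
proximal Heavy-ball method is that its parameters are multiplied by random factors,
which can be as close to one as desired. As consequences, the two exponents above
improve from $1.272$ to $3/2$ and from $0.786$ to $2/3$. In the unconstrained case the
exponent $3/2$ is that of~\cite{HZ}. There we sharpen $\cO(k^{-3/2})$ to $o(k^{-3/2})$
and prove convergence of the iterates.

Section~\ref{sec:back} describes the problem classes and the method.
Section~\ref{sec:cvx} treats convex objectives. Section~\ref{sec:str} proves the linear
rate and shows that the step-size range is sharp in order. Section~\ref{sec:con}
concludes.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\partial\psi$ for the subdifferential, and
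$\prox_{\psi}(y)$ for the minimizer of $\psi(x)+\frac12\|x-y\|^2$. Convolution is
denoted by $*$. The letter $C$ stands for a positive absolute constant that may change
between occurrences. No constant depends on the dimension.

\section{Background}\label{sec:back}

We study the problem
\[
 \underset{x\in\R^n}{\text{minimize}}\quad F(x)=f(x)+\psi(x),
\]
with solution set $X^\star$ and optimal value $F^\star$.

\begin{definition}
We write $F\in\mathcal{C}_L$ if $f:\R^n\to\R$ is convex with $L$-Lipschitz gradient,
$\psi:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, and
$X^\star\ne\emptyset$. For $0<\mu\le L$, we write $F\in\mathcal{C}_{\mu,L}$ if in
addition $F(x)-F^\star\ge\frac\mu2\dist(x,X^\star)^2$ for all $x$.
\end{definition}

The class $\mathcal{C}_{\mu,L}$ contains all $\mu$-strongly convex members of
$\mathcal{C}_L$. Constraints correspond to indicator functions $\psi$, and the setting
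of~\cite{GFJ} is $\psi=0$. The proximal Heavy-ball method is
\begin{equation}\label{eq:hb}
 x_{k+1}=\prox_{\alpha_k\psi}\bigl(x_k-\alpha_k\nabla f(x_k)+\beta_k(x_k-x_{k-1})\bigr),
 \qquad x_{-1}=x_0\in\dom\psi .
\end{equation}
For $x^\star\in X^\star$, put
\[
 R=\|x_0-x^\star\|,\qquad \Delta_k=F(x_k)-F^\star,\qquad
 \overline x_T=\frac1{T+1}\sum_{k=0}^Tx_k .
\]
When $\psi=0$ and $(\alpha_k,\beta_k)=(\alpha,\beta)$ with $\alpha\le(1-\beta)/L$, the
bound of~\cite[Theorem~1]{GFJ} is
\begin{equation}\label{eq:old}
 F(\overline x_T)-F^\star\le\frac{R^2}{2(T+1)}
 \Bigl(\frac{L\beta}{1-\beta}+\frac{1-\beta}{\alpha}\Bigr).
\end{equation}
It extends to $\alpha<2(1-\beta)/L$ with a factor that blows up at the endpoint.

\begin{definition}
A \emph{jitter law} is a probability density $\pi$ of bounded variation, with mean one
and support in $[0.95,1.05]$. We write $\rl=0.95$ and $m_j=\int t^j\pi(t)\,dt$.
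\end{definition}

The uniform law on $[1-e,1+e]$ is an example, for every $0<e\le0.05$. Throughout, $\pi$
is a fixed jitter law, $r_0,r_1,\dots$ are independent samples from $\pi$, and
$r_{-1}=1$. Given nominal parameters $(\alpha,\beta)$, we use
\begin{equation}\label{eq:jit}
 \alpha_k=\frac{r_k^2}{\beta+(1-\beta)r_k}\,\alpha,\qquad
 \beta_k=\frac{r_k/r_{k-1}}{\beta+(1-\beta)r_k}\,\beta .
\end{equation}
The choice $r_k\equiv1$ would give back constant parameters. The schedule can be drawn
in advance, and all gradients are exact. Note that $\beta_k$ may slightly exceed one.

\section{Global analysis of the Heavy-ball algorithm for the class $\mathcal{C}_L$}
\label{sec:cvx}

Our main result replaces $1-\beta$ by its square root in the step-size condition.

\begin{theorem}\label{thm:main}
There is $c_\pi\in(0,1/32]$, depending only on $\pi$, with the following property. If
$F\in\mathcal{C}_L$ and
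\begin{equation}\label{eq:range}
 \beta\in[0,1),\qquad 0<\alpha\le\frac{c_\pi\sqrt{1-\beta}}{L},
\end{equation}
then the iterates \eqref{eq:hb}, \eqref{eq:jit} satisfy, for all $T\ge1$,
\begin{equation}\label{eq:main}
 \max\bigl\{\E F(x_T),\,\E F(\overline x_T)\bigr\}-F^\star\le
 \frac{C}{T+1}\Bigl(\frac{\Delta_0}{1-\beta}+\frac{1-\beta}{\alpha}R^2\Bigr).
\end{equation}
\end{theorem}

The idea is as follows. In one step, the mechanical energy can grow by a fraction of
order $\alpha L$ of the kinetic energy, while friction removes a fraction of order
$1-\beta$. We construct a modified energy whose expected growth is only of order
$(\alpha L)^2$, and in which the terms due to $\psi$ have a favorable sign. Modified
energies are standard in geometric integration~\cite{HLW}, correctors that solve a
Poisson equation are standard in stochastic averaging~\cite{Kus}, and randomization has
long been used against resonances in Hamiltonian simulation~\cite{Mac}.

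\subsection{One step of the method}

Let $\beta>0$ and set
\[
 \delta=\frac{1-\beta}{\beta},\qquad a=\frac\alpha\beta,\qquad \ell=aL,\qquad
 v_k=\frac{x_k-x_{k-1}}{r_{k-1}} .
\]
In the one-step calculations we replace $f$ and $\psi$ by $a(f-F^\star)$ and $a\psi$.
Thus $\nabla f$ is $\ell$-Lipschitz and $\min F=0$. The symbol $\Delta_k$ keeps its
original meaning, so $F(x_k)=a\Delta_k$. We drop the index $k$ and mark the next value
of any quantity by a superscript $+$. With $g=\nabla f(x)$, the iteration becomes
\begin{equation}\label{eq:step}
 x^+=x+rv^+,\qquad v^+=v-ru,\qquad u=g+s^++\delta v^+,\qquad s^+\in\partial\psi(x^+).
\end{equation}
Define
\begin{align*}
 \phi(y)&=f(x+y)-f(x)-\ip gy, & D&=\psi(x)-\psi(x^+)+r\ip{s^+}{v^+}\ge0,\\
 E&=F(x)+\tfrac12\|v\|^2, & M&=\tfrac12\|\delta(x-x^\star)+v\|^2-\tfrac12\|v\|^2 .
\end{align*}
The function $\phi$ has an $\ell$-Lipschitz gradient, and $\phi$ and $\nabla\phi$
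vanish at zero. Expanding $\|v\|^2=\|v^++ru\|^2$ gives
\begin{equation}\label{eq:E}
 E^+-E=\phi(rv^+)-D-r\delta\|v^+\|^2-\tfrac{r^2}2\|u\|^2 .
\end{equation}
As in the proof of~\cite[Theorem~1]{GFJ}, the vector $\delta(x-x^\star)+v$ obeys a
simple recursion: it changes by $-rw$, where $w=g+s^+=u-\delta v^+$. Hence
\[
 M^+-M=-r\delta\ip{w}{x^+-x^\star}+r\delta\|v^+\|^2+\tfrac{r^2}2(\|u\|^2-\|w\|^2).
\]
Convexity of $f$ and $\psi$ gives $\ip w{x^+-x^\star}\ge F(x^+)-\phi(rv^+)$, so
\begin{equation}\label{eq:M}
 M^+-M+r\delta F(x^+)\le r\delta\phi(rv^+)+r\delta\|v^+\|^2
 +\tfrac{r^2}2\bigl(\|u\|^2-\|u-\delta v^+\|^2\bigr).
\end{equation}

These relations already handle small step-sizes, without any randomness. The next lemma
is a direct adaptation of the argument of~\cite{GFJ}. For $r_k\equiv1$ it covers the
whole range $\alpha<2(1-\beta)/L$.

\begin{lemma}\label{lem:small}
Let $F\in\mathcal{C}_L$, $\beta\in[0,1)$ and $\alpha>0$. Let $r_k\in[\rl,\bar r]$ be
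arbitrary, with $\bar r\le1.05$. If
$\vartheta=1-\frac{\bar r\alpha L}{2(1-\beta)}>0$, then
\[
 \max\Bigl\{T\Delta_T,\ \sum_{k=1}^T\Delta_k\Bigr\}\le
 \frac1{\rl}\Bigl(\frac{2\Delta_0}{\vartheta(1-\beta)}+\frac{1-\beta}{2\alpha}R^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\beta>0$ and $P=r\delta\|v^+\|^2+\frac{r^2}2\|u\|^2$. Since
$\phi(rv^+)\le(1-\vartheta)r\delta\|v^+\|^2$, relations \eqref{eq:E} and \eqref{eq:M}
give $E^+-E\le-\vartheta P$ and $M^+-M+r\delta E^+\le2(1+\delta)P$. Therefore
\[
 M^++(B+\rl\delta)E^+\le M+BE\qquad\text{for all }B\ge B_1:=2(1+\delta)/\vartheta .
\]
Iterate this once with $B=B_1+k\rl\delta$ at step $k$, and once with $B=B_1$. Because
$M\ge-E$, both $\rl\delta TE_T$ and $\rl\delta\sum_{k=1}^TE_k$ are at most
$\frac12\delta^2R^2+B_1a\Delta_0$. Now use $E_k\ge a\Delta_k$. The case $\beta=0$
follows in the limit, since the iterates are continuous in $\beta$ and $F$ is lower
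semicontinuous.
\end{proof}

\subsection{A modified energy}

Let $\mathcal{M}$ be the set of finite signed measures on $\R$ with finite absolute
moments of all orders. It contains $\pi$ and its distributional derivative $\pi'$, and
it is closed under convolution and under multiplication by the variable $t$. Put
\[
 \theta=\tfrac12m_2,\qquad \eta=\tfrac23m_3-\tfrac12m_2^2 .
\]

\begin{lemma}\label{lem:ker}
There are $\rho,\omega\in\mathcal{M}$ such that
\begin{equation}\label{eq:rho}
 \rho=\pi*\rho+\pi',\qquad \int d\rho=1,\qquad \int t\,d\rho=1-\theta,
\end{equation}
and, with $\lambda=t\,((t\pi)*\rho)+t^2\pi'+t\pi$,
\begin{equation}\label{eq:omega}
 \pi*\omega-\omega+\Bigl(\eta-\int d\omega\Bigr)\pi=\lambda .
\end{equation}
\end{lemma}

\begin{proof}
We first show that $\varrho-\pi*\varrho=\nu$ has a solution $\varrho\in\mathcal{M}$ for
every $\nu\in\mathcal{M}$ of total mass zero. The Fourier transform $\hat\nu$ is smooth
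with bounded derivatives. The transform $\hat\pi$ and each of its derivatives are
$\cO(1/|\xi|)$, because each $t^j\pi$ has bounded variation. Also $|\hat\pi(\xi)|<1$ for
$\xi\ne0$, and $1-\hat\pi$ has a simple zero at the origin, where $\hat\nu$ vanishes.
Thus $\hat\pi^2\hat\nu/(1-\hat\pi)$ is smooth, and it and all its derivatives are
$\cO(\xi^{-2})$. It is therefore the transform of a real continuous function
$\varrho_0$ that decays faster than any power. Then $\varrho=\nu+\pi*\nu+\varrho_0$ is a
solution.

Take $\nu=\pi'$ to define $\rho$, and let $\rho_j=\int t^jd\rho$. Integrating $t$, $t^2$
and $t^3$ against $\pi*\rho-\rho=-\pi'$ gives
\[
 \rho_0=1,\qquad 2\rho_1+m_2=2,\qquad 3\rho_2+3m_2\rho_1+m_3=3m_2 .
\]
This proves \eqref{eq:rho} and gives $\rho_2=m_2^2/2-m_3/3$. It follows that
\[
 \int t\,d\lambda=(m_3+2m_2\rho_1+\rho_2)-3m_2+m_2=\eta .
\]
Define $\omega$ by $\omega-\pi*\omega=(\int d\lambda)\pi-\lambda$. Integrating $t$
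against this identity gives $\eta-\int d\omega=\int d\lambda$, which
proves~\eqref{eq:omega}.
\end{proof}

A \emph{state} is a triple $(x,v,s)$ with $s\in\partial\psi(x)$ and
$x-\rl v\in\dom\psi$. Every step \eqref{eq:step} from a point of $\dom\psi$ produces a
state, since $x^+-\rl v^+$ lies between $x$ and $x^+$. Put $\tau=\sqrt\delta$ and
$b=(\theta-\tau)/\rl$. For a state, define
\begin{align*}
 p&=g+s+\delta v, & d&=\psi(x-\rl v)-\psi(x)+\rl\ip sv\ge0,\\
 J&=\int\phi(tv)\,d\rho(t), & K&=\int\ip{\nabla\phi(tv)}{p}\,d\omega(t).
\end{align*}
The modified energy is
\begin{equation}\label{eq:H}
 H=E-(\theta-\tau)\ip{g+s}{v}+\tfrac\eta2\|p\|^2+bd+J+K .
\end{equation}
It is used only in the analysis. We compare $H$ and its decrease with
\[
 \cE=F(x)+F(x-\rl v)+\|v\|^2+\|p\|^2,\qquad
 N=\delta\|v^+\|^2+\tau\|u\|^2+\|s^+-s\|^2+D .
\]

\begin{lemma}\label{lem:key}
There are $\varepsilon\in(0,1/4]$, depending only on $\pi$, and an absolute constant
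$B_0\ge15$ such that the following holds whenever
\begin{equation}\label{eq:regime}
 0<\delta\le\varepsilon^4,\qquad \ell\le\varepsilon\sqrt\delta .
\end{equation}
In \textup{(a)--(c)} the state is arbitrary and expectations are over $r\sim\pi$.
\begin{itemize}
\item[\textup{(a)}] $\cE/15\le H\le\cE$.
\item[\textup{(b)}] $\E H^+\le H-\E N/50$.
\item[\textup{(c)}] For all $B\ge B_0$ and $x^\star\in X^\star$, we have $M+BH\ge BH/2$ and
\[
 \E\bigl[M^++(B+\delta/2)H^+\bigr]\le M+BH .
\]
\item[\textup{(d)}] A step from $x\in\dom\psi$ with $v=0$ satisfies $F(x^+)\le F(x)$,
$H^+\le12F(x)$ and $M^+\le2\delta^2\|x-x^\star\|^2+2F(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof, $\cO(X)$ is a quantity whose absolute value is at most $X$ times a
constant depending only on $\pi$. The variance $\varsigma$ of $r$ is at most $0.0025$,
and
\[
 \eta=\tfrac16+\varsigma+\tfrac23\E(r-1)^3-\tfrac12\varsigma^2,\qquad
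 |\E(r-1)^3|\le0.05\,\varsigma .
\]
Together with $\tau\le1/16$, this gives, for all $r\in[0.95,1.05]$,
\begin{equation}\label{eq:num}
 \tfrac16\le\eta\le0.17,\qquad 0.46\le b\le0.53,\qquad
 0.1\le\kappa:=\frac\eta r+m_2-r\le0.24 .
\end{equation}

\emph{Proof of (a).} Since $\theta-\tau=b\rl$, we can rewrite \eqref{eq:H} as
\begin{equation}\label{eq:H2}
 H=(1-b)F(x)+bF(x-\rl v)+\tfrac12\|v\|^2+\tfrac\eta2\|p\|^2-b\phi(-\rl v)+J+K .
\end{equation}
The last three terms are $\cO(\ell(\|v\|^2+\|p\|^2))$, so (a) holds for small
$\varepsilon$.

\emph{Proof of (b).} Let $\sigma=s^+-s$ and $\gamma=g^+-g=\nabla\phi(rv^+)$. Then
\[
 u-p=\sigma-r\delta u,\qquad p^+=u+\gamma .
\]
By the definition of $N$ and \eqref{eq:regime}, for every value of $r$,
\begin{equation}\label{eq:size}
\begin{gathered}
 \|v\|+\|v^+\|\le C\sqrt N/\tau,\qquad \|u\|+\|p\|+\|p^+\|\le C\sqrt{N/\tau},\\
 \|u-p\|+\|p^+-p\|\le C\sqrt N,\qquad \|\gamma\|\le C\varepsilon\sqrt N .
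\end{gathered}
\end{equation}
All error estimates below follow from \eqref{eq:size}, $\ell\le\varepsilon\tau$ and
$\sqrt\tau\le\varepsilon$.

\smallskip
\emph{Step 1: the smooth terms cancel in expectation.} Let
\[
 A=\bigl[\phi(rv^+)-\theta\ip\gamma{v^+}+J^+-J\bigr]+\bigl[K^+-K\bigr]
 +\tfrac\eta2\bigl[\|p^+\|^2-\|u\|^2\bigr].
\]
We claim that $\E A=\cO(\varepsilon\E N)$. Put $h(t)=\ip{\nabla\phi(tv)}p$. This function
does not depend on $r$.

We have $\phi^+(tv^+)=\phi((r+t)v^+)-\phi(rv^+)-t\ip\gamma{v^+}$. By the moment identities
in \eqref{eq:rho}, the first bracket of $A$ equals $\Phi_r(v^+)-J$, where
\[
 \Phi_r(y)=\int\phi((r+t)y)\,d\rho(t)-\ip{\nabla\phi(ry)}{y}.
\]
Since $\Phi_r(y)-\Phi_r(y')=\cO(\ell(\|y\|+\|y'\|)\|y-y'\|)$, replacing $v^+=v-ru$ by
$v-rp$ changes $\Phi_r$ by $\cO(\varepsilon N)$. For the first term of $\Phi_r(v-rp)$ we
use
\[
 \phi((r+t)(v-rp))=\phi((r+t)v)-r(r+t)h(r+t)+\cO\bigl(\ell(r+t)^2\|p\|^2\bigr).
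\]
For the second term we use the identity
\[
 \ip{\nabla\phi(rv-r^2p)}{v-rp}=\frac{d}{dr}\phi(rv-r^2p)+r\ip{\nabla\phi(rv-r^2p)}{p}.
\]
Integrating by parts and then expanding in $p$ gives
\begin{align*}
 -\E\ip{\nabla\phi(rv-r^2p)}{v-rp}
 &=\int\phi(tv-t^2p)\,d\pi'(t)-\int t\ip{\nabla\phi(tv-t^2p)}p\,d\pi(t)\\
 &=\int\phi(tv)\,d\pi'(t)-\int h\,d(t^2\pi'+t\pi)+\cO(\ell\|p\|^2).
\end{align*}
We add the two terms and use $\pi*\rho+\pi'=\rho$ and
$\ell\|p\|^2=\cO(\varepsilon N)$. The result is
\begin{equation}\label{eq:A1}
 \E\Phi_r(v^+)-J=-\int h\,d\lambda+\cO(\varepsilon\E N).
\end{equation}

Next,
\[
 K^+=\int\ip{\nabla\phi((r+t)v^+)-\nabla\phi(rv^+)}{p^+}\,d\omega(t).
\]
Replacing $p^+$ by $p$ costs $\cO(\ell\|v^+\|\|p^+-p\|)$. Then replacing $v^+$ by $v$
costs $\cO(\ell\|u\|\|p\|)$. Both are $\cO(\varepsilon N)$, so
\begin{equation}\label{eq:A2}
 \E K^+-K=\int h\,d\Bigl(\pi*\omega-\omega-\bigl({\textstyle\int}d\omega\bigr)\pi\Bigr)
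 +\cO(\varepsilon\E N).
\end{equation}
In the same way,
\[
 \tfrac12(\|p^+\|^2-\|u\|^2)=\ip{\nabla\phi(rv^+)}u+\tfrac12\|\gamma\|^2
 =h(r)+\cO(\varepsilon N).
\]
The last part of $A$ thus has expectation $\eta\int h\,d\pi+\cO(\varepsilon\E N)$. When
this is added to \eqref{eq:A1} and \eqref{eq:A2}, the integrals of $h$ cancel by
\eqref{eq:omega}. This proves the claim.

\smallskip
\emph{Step 2: the remaining terms.} From \eqref{eq:step} and $u-p=\sigma-r\delta u$,
\begin{align*}
 \ip{g^++s^+}{v^+}-\ip{g+s}v&=\ip\gamma{v^+}+\ip\sigma v-r\|u\|^2+r\delta\ip{v^+}u,\\
 \tfrac12(\|u\|^2-\|p\|^2)&=\tfrac1r\ip\sigma{v-v^+}-\tfrac12\|\sigma\|^2+\cO(\varepsilon N).
\end{align*}
Both $\delta\ip{v^+}u$ and $\tau\ip\gamma{v^+}$ are $\cO(\varepsilon N)$. Moreover, by the
definition of $\kappa$,
\[
 \bigl(\theta r-\tfrac{r^2}2\bigr)\|u\|^2+\tfrac\eta2(\|u\|^2-\|p\|^2)
 =\bigl(\theta r-\tfrac{r^2}2\bigr)\|p\|^2+\tfrac{r\kappa}2(\|u\|^2-\|p\|^2).
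\]
Combining these relations with \eqref{eq:E} and \eqref{eq:H}, we obtain
\begin{equation}\label{eq:dH}
 H^+-H=A+\bigl(\theta r-\tfrac{r^2}2\bigr)\|p\|^2-r\delta\|v^+\|^2-r\tau\|u\|^2
 -\tfrac{r\kappa}2\|\sigma\|^2+S+\cO(\varepsilon N),
\end{equation}
where
\[
 S=-D-\kappa\ip\sigma{v^+}-(b\rl-\kappa)\ip\sigma v+b(d^+-d).
\]
The term with $\|p\|^2$ has mean zero, because $\theta=m_2/2$ and $p$ does not depend
on $r$.

\smallskip
\emph{Step 3: the nonsmooth terms dissipate.} Convexity of $\psi$ gives
\[
 \ip\sigma{v^+}\ge0,\qquad -\rl\ip\sigma v\le d+D,\qquad d^+\le D .
\]
The first inequality is monotonicity of $\partial\psi$. The second is a rearrangement of
$\psi(x-\rl v)\ge\psi(x^+)-\ip{s^+}{\rl v+rv^+}$. For the third, the convex function
$t\mapsto\psi(x^+-tv^+)-\psi(x^+)+t\ip{s^+}{v^+}$ is minimal at zero, so its value at
$\rl$ is at most its value at $r$. By \eqref{eq:num}, $0<\kappa<b\rl$, and hence
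\[
 S\le-D+(b-\kappa/\rl)(d+D)+b(D-d)\le-(1-2b+\kappa/\rl)D\le-D/25 .
\]
Also $r\kappa/2\ge1/25$. Taking expectations in \eqref{eq:dH} now gives
$\E H^+-H\le-\E N/25+\cO(\varepsilon\E N)$. This proves (b) for small $\varepsilon$.

\emph{Proof of (c).} By (a), $M\ge-\frac12\|v\|^2\ge-\frac{15}2H$, which gives the first
assertion. For small $\varepsilon$, definition \eqref{eq:H}, the identity
$g^++s^+=p^+-\delta v^+$ and \eqref{eq:size} give
\[
 H^+\le F(x^+)+C(\|v^+\|^2+\|p^+\|^2+D)\le F(x^+)+CN/\delta .
\]
The right-hand side of \eqref{eq:M} is at most $CN$, since
$\|u\|^2-\|u-\delta v^+\|^2\le2\delta\ip u{v^+}$. Therefore
$M^++\frac\delta2H^+\le M+C_0N$ for an absolute constant $C_0$. Take expectations and add
$B$ times (b), with $B_0=\max\{15,50C_0\}$.

\emph{Proof of (d).} Here $ru=-v^+$ and $\phi(rv^+)\le\frac12\|v^+\|^2$, so \eqref{eq:E}
gives $F(x^+)+\frac12\|v^+\|^2\le F(x)$. By convexity, $F(x^+-\rl v^+)\le F(x)$. Also
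$\|p^+\|=\|u+\gamma\|\le2\|v^+\|$. Thus $H^+\le\cE^+\le12F(x)$. Finally,
\[
 M^+\le\delta^2\|x^+-x^\star\|^2+\tfrac12\|v^+\|^2\le2\delta^2\|x-x^\star\|^2+\|v^+\|^2 .
 \qedhere
\]
\end{proof}

\subsection{Convergence rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $c_\pi=\varepsilon^2/2$. Suppose first that $\beta=0$ or $\delta>\varepsilon^4$. Then
$1-\beta\ge\varepsilon^4/2$, so \eqref{eq:range} implies $\alpha L\le1-\beta$.
Lemma~\ref{lem:small} applies with $\vartheta\ge0.475$, and \eqref{eq:main} follows by
Jensen's inequality.

Otherwise $\delta\le\varepsilon^4$ and
$\ell\le c_\pi\sqrt{\delta/\beta}\le\varepsilon\sqrt\delta$, so Lemma~\ref{lem:key}
applies. Part (d) gives $\Delta_1\le\Delta_0$ and
\[
 M_1+B_0H_1\le\Gamma:=C(a\Delta_0+\delta^2R^2).
\]
Apply part (c) conditionally on the past at each step $k\ge1$, with
$B=B_0+(k-1)\delta/2$. This yields
\[
 \tfrac14(T+1)\delta\,\E H_T\le\E\bigl[M_T+(B_0+(T-1)\delta/2)H_T\bigr]\le\Gamma .
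\]
Applying it instead with $B=B_0$ at every step yields
$\frac\delta2\sum_{k=2}^T\E H_k\le\Gamma$. We have $H_k\ge a\Delta_k/15$ and
\[
 \frac{\Gamma}{a\delta}=C\Bigl(\frac{\beta\Delta_0}{1-\beta}+\frac{1-\beta}\alpha R^2\Bigr).
\]
The first estimate proves \eqref{eq:main} for $x_T$. The second, with Jensen's
inequality, proves it for $\overline x_T$.
\end{proof}

We comment on how this compares with \eqref{eq:old}. If $\psi=0$, then
$\Delta_0\le LR^2/2$. Where both apply, the right-hand side of \eqref{eq:main} is
therefore at most an absolute constant times that of \eqref{eq:old}. The ratio of the
new step-size limit to the old one is $c_\pi/(2\sqrt{1-\beta})$, which is unbounded as
$\beta\to1$. For example, if $0<\Delta_0\le LR^2$, the choice
$1-\beta=(\Delta_0/(LR^2))^{2/3}$ with the largest admissible step-size gives a bound of
order $\Delta_0^{1/3}(LR^2)^{2/3}/T$, in place of $LR^2/T$.

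The larger range also improves the exponent, once the nominal momentum is allowed to
tend to one. The next schedule does not depend on a time horizon.

\begin{theorem}\label{thm:any}
There are $q\ge1$ and $C_\pi>0$, depending only on $\pi$, with the following property.
Let $F\in\mathcal{C}_L$, and run \eqref{eq:hb} with
\[
 \delta_k=\frac1{c_\pi^{-2}+k/q},\qquad
 \alpha_k=\frac{c_\pi\sqrt{\delta_k}}{L}\,\frac{r_k^2}{1+\delta_kr_k},\qquad
 \beta_k=\frac{\delta_kr_k}{\delta_{k-1}r_{k-1}(1+\delta_kr_k)}\quad(k\ge1),
\]
and $\beta_0=0$. Then
\begin{equation}\label{eq:any}
 \E F(x_T)-F^\star\le\frac{C_\pi(\Delta_0+LR^2)}{T^{3/2}}\qquad\text{for all }T\ge1 .
\end{equation}
Moreover, $T^{3/2}(F(x_T)-F^\star)\to0$ almost surely and in expectation, and $x_T$
converges almost surely to a point of $X^\star$.
\end{theorem}

\begin{proof}
Put $a_k=c_\pi\sqrt{\delta_k}/L$, $v_0=0$ and
$v_k=\delta_k(x_k-x_{k-1})/(\delta_{k-1}r_{k-1})$. Step $k$ is then \eqref{eq:step} with
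parameters $(a_k,\delta_k)$, and these satisfy \eqref{eq:regime}. Let $M_k,H_k$ be the
values before step $k$ and $M_k^+,H_k^+$ the values after it, all computed with these
parameters.

We first compare $H_{k+1}$ with $H_k^+$. Let $\chi=\delta_{k+1}/\delta_k$, so that
$\frac12\le\chi\le1$ and $1-\chi\le\delta_k/q$. Passing to the next parameters multiplies
$v$ and $\delta$ by $\chi$, and multiplies $F$, $\phi$, $g$, $s$ and $\tau$ by
$\sqrt\chi$. The result is again a state, and $M/\delta^2$ is unchanged. The coefficient
$b$ changes by at most $C(1-\chi)$, and $p$ changes by at most
$C(1-\chi)(\|p\|+\|v\|)$. By convexity,
\[
 F(x-\rl\chi v)\le F(x-\rl v)+(1-\chi)F(x).
\]
Each term of \eqref{eq:H2} therefore increases by at most $(1-\chi)\cE$ times a constant
depending only on $\pi$. Write $W_k=H_k/\delta_k^2$. By Lemma~\ref{lem:key}(a), there is
$C_1\ge1$, depending only on $\pi$ and not on $q$, such that
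\begin{equation}\label{eq:resc}
 W_{k+1}\le(1+C_1\delta_k/q)\,H_k^+/\delta_k^2 .
\end{equation}

Choose $q=4B_0C_1$, and let $V_k=M_k/\delta_k^2+B_0W_k\ge B_0W_k/2$. Denote by $\E_k$ the
expectation given $r_0,\dots,r_{k-1}$. Parts (c) and (b) of Lemma~\ref{lem:key}, combined
with \eqref{eq:resc}, give for $k\ge1$
\begin{equation}\label{eq:super}
 \E_k\bigl[V_{k+1}+\tfrac18\delta_kW_{k+1}\bigr]\le V_k,\qquad
 \E_kW_{k+1}\le W_k+\delta_kW_k .
\end{equation}
Part (d) and \eqref{eq:resc} give $V_1\le2R^2+Ca_0\Delta_0/\delta_0^2$. Part (a) gives
\begin{equation}\label{eq:W}
 15\,W_k\ge\frac{c_\pi\Delta_k}{L\delta_k^{3/2}}+\frac{\|v_k\|^2}{\delta_k^2}.
\end{equation}
Since $\E V_T\le\E V_1$ and $\delta_T\le q/T$, this proves \eqref{eq:any}.

The asymptotic statements follow the pattern of~\cite{AP,SGD}. We use the following case
of the Robbins--Siegmund theorem~\cite{RS}: if $Y_k,e_k\ge0$ are adapted,
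$\E_kY_{k+1}\le Y_k+e_k$ and $\sum e_k<\infty$ almost surely, then $Y_k$ converges almost
surely to a finite limit. The first inequality in \eqref{eq:super} shows that $V_k$
converges almost surely and that $\sum\delta_k\E W_k<\infty$. The second then shows that
$W_k$ converges almost surely and that $\E W_k$ converges. Both limits are zero, because
$\sum\delta_k=\infty$. By \eqref{eq:W}, $k^{3/2}\Delta_k\to0$ in both senses, and
$v_k/\delta_k\to0$ almost surely.

Finally,
\[
 V_k=\tfrac12\|x_k+v_k/\delta_k-x^\star\|^2-\tfrac12\|v_k/\delta_k\|^2+B_0W_k,
\]
so $\|x_k-x^\star\|$ converges almost surely. With probability one this holds for all
points of a countable dense subset of $X^\star$, and hence for all points of $X^\star$.
The sequence $x_k$ is then bounded. Any cluster point lies in $X^\star$, by lower
semicontinuity of $F$. The distance from $x_k$ to that point converges, so it converges
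to zero.
\end{proof}

The term $\Delta_0$ in \eqref{eq:any} can be removed by one preliminary proximal gradient
step of size $1/L$. Such a step leaves an objective error of at most $LR^2/2$ and does
not increase the distance to $x^\star$~\cite[Lemma~2.3]{BT}.

\section{Global analysis of the Heavy-ball algorithm for the class $\mathcal{C}_{\mu,L}$}
\label{sec:str}

Under quadratic growth, constant nominal parameters already give a polynomial gain.

\begin{theorem}\label{thm:str}
Let $F\in\mathcal{C}_{\mu,L}$ and
\[
 0<1-\beta\le c_\pi^2,\qquad
 \frac{(1-\beta)^2}{\mu}\le\alpha\le\frac{c_\pi\sqrt{1-\beta}}L .
\]
Then the iterates \eqref{eq:hb}, \eqref{eq:jit} satisfy
\[
 \E F(x_k)-F^\star\le Ce^{-(1-\beta)k/C}\,\bigl(F(x_0)-F^\star\bigr).
\]
In particular, the choice $1-\beta=c_\pi^2(\mu/L)^{2/3}$,
$\alpha=c_\pi^2(\mu/L)^{1/3}/L$ reduces the expected error by a factor
$\epsilon\le1/2$ within $Cc_\pi^{-2}(L/\mu)^{2/3}\log(1/\epsilon)$ iterations.
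\end{theorem}

\begin{proof}
The assumptions imply \eqref{eq:regime} and $\delta^2/(a\mu)\le1/\beta\le2$. For a state,
let $\widetilde M$ be the minimum of $M$ over $x^\star\in X^\star$, and put
$V=\widetilde M+B_0H$. The normalized objective has growth constant $a\mu$, so
\[
 \widetilde M\le\delta^2\dist(x,X^\star)^2+\tfrac12\|v\|^2
 \le4F(x)+\tfrac12\|v\|^2\le60H .
\]
Hence $B_0H/2\le V\le(B_0+60)H$. Apply Lemma~\ref{lem:key}(c) with the point $x^\star$
that attains $\widetilde M$ at the current state. This gives
\[
 \Bigl(1+\frac{\delta}{2(B_0+60)}\Bigr)\E V^+\le V .
\]
Iterate from $k=1$, and use $H_1\le12a\Delta_0$, $H_k\ge a\Delta_k/15$ and
$\delta\ge1-\beta$. The particular parameters satisfy the assumptions because
$c_\pi\le1$ and $\mu\le L$.
\end{proof}

Without the perturbation, every constant tuning needs a number of iterations of order at
least $L/\mu$ in the worst case, already for $\psi=0$~\cite{GTD,Her}. Thus
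Theorem~\ref{thm:str} holds for every jitter law, however concentrated, but fails for
$r_k\equiv1$.

We end by showing that the exponent $1/2$ in \eqref{eq:range} cannot be lowered for any
jitter law.

\begin{proposition}\label{prop:sharp}
There is $C'_\pi>1$ such that the following holds. If $0<1-\beta\le1/C'_\pi$ and
$\alpha\ge C'_\pi\sqrt{1-\beta}/L$, then there is $\mu\in(0,L]$ such that, for
$f(x)=\mu x^2/2$ on $\R$, $\psi=0$ and any $x_0\ne0$, both $\E f(x_T)$ and
$\E f(\overline x_T)$ are unbounded along the iterates \eqref{eq:hb}, \eqref{eq:jit}.
\end{proposition}

\begin{proof}
In this proof let $\ell=a\mu$, so that $g=\ell x$ in \eqref{eq:step}. Put
\[
 \zeta=\E\bigl[r^2(r-m_2)^2\bigr]=m_4-2m_2m_3+m_2^3>0,
\]
and define
\[
 Q(g,v)=g^2/\ell+b_1v^2-b_2gv,\qquad b_2=m_2-\ell\zeta/2,\qquad b_1=1+\ell(b_2m_2-m_3).
\]
As $\ell\to0$, we have $Q=(1+\cO(\sqrt\ell))(g^2/\ell+v^2)$. The step without friction is
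$\hat v=v-rg$, $\hat g=g+\ell r\hat v$. It satisfies
\begin{align*}
 \E\hat v^2-v^2&=-2gv+m_2g^2,\\
 \E\hat g\hat v-gv&=-g^2+\ell(v^2-2m_2gv+m_3g^2),\\
 (\E\hat g^2-g^2)/\ell&=2gv-2m_2g^2+\ell(m_2v^2-2m_3gv+m_4g^2).
\end{align*}
The terms in $gv$ cancel in the increment of $Q$. For small $\ell$ we obtain
\[
 \E Q(\hat g,\hat v)-Q(g,v)=\tfrac\zeta2\ell^2v^2+\bigl(\tfrac\zeta2\ell+\cO(\ell^2)\bigr)g^2
 \ge\tfrac\zeta4\ell^2Q(g,v).
\]
The true step is $v^+=\hat v/(1+\delta r)$, $g^+=g+\ell rv^+$. In the coordinates
$(g/\sqrt\ell,v)$ it differs from the frictionless step by at most $C\delta\sqrt Q$.
Hence there are constants $\ell_0,C_2>0$, depending only on $\pi$, such that
\[
 \E Q^+\ge(1+\zeta\ell^2/4-C_2\delta)\,Q\qquad\text{for }\ell\le\ell_0,\ \delta\le1 .
\]
Choose $\mu$ so that $\zeta\ell^2/4=(C_2+1)\delta$. If $C'_\pi$ is large enough, then
$\delta\le1$, $\ell\le\ell_0$ and $\mu\le L$. It follows that
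$\E Q_T\ge(1+\delta)^TQ_0$ with $Q_0>0$. Both claims now follow from
$Q_T\le C(x_T^2+x_{T-1}^2)$ and $x_T=(T+1)\overline x_T-T\overline x_{T-1}$.
\end{proof}

\section{Conclusions}\label{sec:con}

A small random perturbation of its parameters enlarges the admissible step-size of the
Heavy-ball method from order $(1-\beta)/L$ to order $\sqrt{1-\beta}/L$, for all convex
constraints and regularizers. This gives a last-iterate rate $o(k^{-3/2})$ on composite
convex problems, and a complexity of order $(L/\mu)^{2/3}\log(1/\epsilon)$ under
quadratic growth.

These rates remain slower than those of accelerated proximal gradient methods, and we
have not estimated $c_\pi$ numerically. Proposition~\ref{prop:sharp} concerns only the
perturbations \eqref{eq:jit}. We do not claim that the exponents $3/2$ and $2/3$ are
optimal among all Heavy-ball schedules.

\end{document}
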